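# On Mrs. Gerber's Lemma and the Scaling of Polar Codes over All Finite Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ and $Y$ be independent random variables over a finite field $\mathbb F_q$, and let $\gamma$ be a known, uniformly random nonzero multiplier. It is proved that, for given $H(X)$ and $H(Y)$, the entropy $H(X+\gamma Y\mid\gamma)$ is minimized by $q$-ary symmetric noises. The exact minimum with side information is also determined, and in normalized units it is never below the binary one. The minima are derived from an extremal theorem for channels that are symmetric only with respect to pairs of inputs. As an application, consider polar codes with a $2\times2$ kernel and suitably chosen multipliers. Over every finite field and every discrete memoryless channel, they come within $\Delta$ $q$-ary symbols of the symmetric capacity at blocklength $O(\Delta^{-9.2})$. The implied constant depends only on the target error probability. For all sufficiently large fields the degree drops to $3.81$.

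**Index Terms:** polar codes, scaling, non-binary channels, information combining, entropy inequalities

## I. Introduction

Arıkan's polar codes [1] were extended to non-binary alphabets by Şaşoğlu, Telatar and Arıkan [2]. In the binary case the required blocklength is polynomial in the inverse gap to capacity [3], [4], [5], with degree at most $4.63$ [6]. For a prime alphabet size $q$, Guruswami and Velingker [7] obtained a polynomial whose degree grows with $q$. Goldin and Burshtein numerically obtained the degree $6.504$ for $q=3$ [8], and later examined further primes [9]. In [8] they observed that the $q$-ary symmetric channel (QSC) nearly minimizes the entropy of a ternary sum, and that the ternary polarization step exceeds the binary one. They conjectured similar behavior for every prime $q$.

The missing tool is a $q$-ary counterpart of Mrs. Gerber's Lemma [10], which identifies the extremal binary channel at a parity check [11], [12]. For the plain sum $X+Y$, the minimal entropy is known for abelian groups of order $2^n$ [13], and the convexity asserted by the lemma fails on $\mathbb Z_3$ [14]. Over a large prime field the QSC is in fact far from extremal for the plain sum. Adding two variables that are uniform on an interval of length about $\sqrt q$ gains at most one bit, whereas QSC noises of the same entropy gain about $\frac14\log_2q$ bits.

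In this paper we prove that both observations of [8] become exact, over every finite field, once the sum carries a random multiplier. Such multipliers are standard in non-binary LDPC codes [15] and were proposed for polar codes in [2]. We show the following.

1. For every pairwise symmetric channel (Section II-C), a mixture of a point mass and the uniform distribution is the least informative input of given entropy (Theorem 1).
2. This gives the exact minimum of $H(X+\gamma Y\mid\gamma)$, with and without side information (Theorem 2). It also gives the exact minimum Shannon entropy of a random linear hash (Corollary 1).
3. With random multipliers, the binary alphabet has the smallest worst-case polarization step (Theorem 3).
4. With suitable multipliers, the blocklength is bounded by one polynomial in the inverse normalized gap. Neither its degree nor its coefficient depends on the field or on the channel (Theorem 4).

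The closest earlier result is the case of Theorem 1 in which the channel is itself a QSC. See Witsenhausen and Wyner [16], Gu and Polyanskiy [17, Prop. 17], and Dikshtein and Shamai [18]. There the objective is a sum of functions of single input probabilities, and it can be optimized three coordinates at a time. Here, for $q\ge4$, the objective need not even be a symmetric function of the input probabilities, so a different argument is needed.

## II. Preliminaries

### A. General definitions and results

We write $d\triangleq q-1$. The uniform distribution on $q$ symbols is $U$, and the point mass at $i$ is $\delta_i$. Entropies are in nats, and $D(P)\triangleq\ln q-H(P)$. All channels have finite output alphabets. Code rates and the symmetric capacity $I(W)\in[0,1]$ are normalized by $\ln q$.

Let $V_1,V_2$ be uniform on $\mathbb F_q$ and let $\gamma$ be uniform on $\mathbb F_q\setminus\{0\}$, all independent. Send $X_1=V_1+\gamma V_2$ over $W_a$ and $X_2=V_2$ over $W_b$, with outputs $Y_1,Y_2$. We denote the channel $V_1\to(Y_1,Y_2,\gamma)$ by $W_a\boxtimes W_b$. The variables $X_1,X_2,\gamma$ are independent and uniform, and

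$$I(W_a\boxtimes W_b)=1-\frac{H(X_1-\gamma X_2\mid Y_1,Y_2,\gamma)}{\ln q}.\tag{1}$$

For $W_a=W_b=W$ this channel is $W^-$, and $W^+$ is the channel $V_2\to(Y_1,Y_2,\gamma,V_1)$. By the chain rule, $I(W^-)+I(W^+)=2I(W)$.

A *polar code with multipliers* of length $N=2^n$ is Arıkan's construction with a separate multiplier in each basic transformation. When the multipliers are independent and uniform, its $N$ synthetic channels are obtained from $W$ by $n$ applications of $W\mapsto W^\pm$.

Let $e(W)$ be the maximum likelihood error probability of $W$ under a uniform input. Averaged over the multipliers, the frozen symbols and the message, the block error probability of successive cancellation is at most the sum of $e(\cdot)$ over the information channels [1], [2]. Hence some fixed multipliers and frozen symbols meet this bound. The resulting code is a coset of a linear code.

### B. Known results about the QSC

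For $p\in[1/q,1]$ let

$$S_p\triangleq\Big(p,\tfrac{1-p}{d},\dots,\tfrac{1-p}{d}\Big)=\theta\delta_0+(1-\theta)U,\qquad\theta=\tfrac{qp-1}{d}.$$

A QSC adds noise with this distribution. Its capacity $C_q(\theta)\triangleq D(S_p)/\ln q$ satisfies

$$C_q(0)=C_q'(0)=0,\qquad C_q(1)=1,\qquad C_q''(\theta)=\frac{d}{(1+d\theta)(1-\theta)\ln q}.\tag{2}$$

QSC noise is invariant under nonzero multipliers, and the parameters $\theta$ multiply when independent noises are added. Two QSCs with capacities $x,y$ therefore combine into a channel with capacity

$$g_q(x,y)\triangleq C_q\big(C_q^{-1}(x)\,C_q^{-1}(y)\big).$$

We use two published facts about $q=2$. First, $g_2$ is concave in each argument separately [10]. Second, by [3, Lemma 6] applied to the binary symmetric channel,

$$x-g_2(x,x)\ge\tfrac34\,x(1-x),\qquad0\le x\le1.\tag{3}$$

In [3] the constant is obtained by numerically minimizing a function of one variable. We use (3) only for the value $9.2$ in Theorem 4.

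### C. Pairwise symmetric channels

Let $K(y\mid i)$ be a channel with inputs $0,\dots,q-1$, where $q\ge2$ is any integer. Put $K(y)\triangleq\frac1q\sum_iK(y\mid i)$ and $k_i\triangleq K(y\mid i)/K(y)$. We regard the $k_i$ as random variables, with $y$ drawn from $K(y)$. Thus $\sum_ik_i=q$ and $\mathrm Ek_i=1$.

We call $K$ *pairwise symmetric* if the joint distribution of $k_i$, $k_j$ and the multiset $\{k_0,\dots,k_{q-1}\}$ is the same for all ordered pairs $i\ne j$. Invariance under a doubly transitive group of input permutations is sufficient.

*Example 1.* Let $Y$ be any noise on $\mathbb F_q$, and consider $x\mapsto(\gamma,x+\gamma Y)$. For a uniform input the output $(\gamma,z)$ is uniform, and $k_x=qP_Y((z-x)/\gamma)$. For $x\ne x'$, the pair $((z-x)/\gamma,(z-x')/\gamma)$ is uniform over ordered pairs of distinct elements. So the channel is pairwise symmetric.

*Example 2.* Let $L$ be a uniformly random surjective linear map between two finite vector spaces, and consider $x\mapsto(L,Lx)$. At the output $(L,z)$, $k_x$ is a constant multiple of the indicator of $Lx=z$. The probability that $Lx=Lx'$ is the same for all $x\ne x'$, so this channel is pairwise symmetric as well.

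## III. Analysis and Results

### A. The least informative input of given entropy

Let $I(P;K)$ denote the mutual information, in nats, across $K$ with input distribution $P$.

**Theorem 1.** *Let $K$ be pairwise symmetric and let $P$ be any input distribution. If $p\in[1/q,1]$ satisfies $H(S_p)=H(P)$, then $I(P;K)\ge I(S_p;K)$.*

For $P=(p_0,\dots,p_{q-1})$ put

$$Z_P\triangleq\sum_ip_ik_i,\qquad\Phi(P)\triangleq\mathrm E[Z_P\ln Z_P].$$

Then $I(P;K)=\mathrm E[k_0\ln k_0]-\Phi(P)$, so we must prove $\Phi(P)\le\Phi(S_p)$. The case $q=2$ is trivial, and we assume $q\ge3$.

By conditioning, we may assume that the multiset $\{k_i\}$ is a fixed list. We may assume that the list is not constant, since otherwise $\Phi=0$. Replacing $k_i$ by $(1-\epsilon)k_i+\epsilon$ and using continuity, we may assume that its entries are positive.

Every pair $(k_i,k_j)$ is now distributed as two draws without replacement from the list. Hence, for any function $u$,

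$$\mathrm E[u(k_j)\mid k_i]=\frac{\text{const}-u(k_i)}{d},\qquad j\ne i,\tag{4}$$

where the constant is the sum of $u$ over the list. In particular, with $\bar k_i\triangleq(q-k_i)/d$ and $z_{p,i}\triangleq pk_i+(1-p)\bar k_i$,

$$\mathrm E[k_j\mid k_i]=\bar k_i,\qquad\mathrm E[Z_P\mid k_i]=z_{p_i,i}.\tag{5}$$

Define

$$\eta(p)\triangleq p(1-p)\,\mathrm E\frac{(k_0-\bar k_0)^2}{z_{p,0}}=1-\mathrm E\frac{k_0\bar k_0}{z_{p,0}}.\tag{6}$$

The two forms agree because $p(1-p)(k_0-\bar k_0)^2+k_0\bar k_0=z_{p,0}z_{1-p,0}$. They show that $\eta$ vanishes at $0$ and $1$ and is strictly concave. Let $\hat p$ be its maximizer.

**Lemma 1.** $\hat p\ge1/(1+\sqrt d)$. *In particular, $\hat p>1/q$.*

The proof is in Appendix A. The next lemma will exclude maximizers with two large entries.

**Lemma 2.** *If $p_0,p_1\ge\hat p$, then*

$$\mathrm E\frac{(k_0-k_1)^2}{Z_P}\ge\Big(\frac1{p_0}+\frac1{p_1}\Big)\eta(\hat p).$$

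*Proof.* Write $p=\hat p$ and $r=(1-p)/p$, so that $r^2\le d$ by Lemma 1. Let $\mathrm E_j$ denote expectation with weight $k_j$. Put

$$w_i=\frac{k_i-\bar k_i}{z_{p,i}},\qquad m=\mathrm E[z_{p,i}w_i^2]=\frac{\eta(p)}{p(1-p)},\qquad u_i=p+\frac{w_i}{m}.$$

For $j\ne i$, (5) gives $p\,\mathrm E_iw_i+(1-p)\mathrm E_jw_i=0$ and $\mathrm E_iw_i-\mathrm E_jw_i=m$. Thus $\mathrm E_iu_i=1$ and $\mathrm E_ju_i=0$.

Let $v_1=\mathrm{Var}_i(u_i)$ and $v_0=\mathrm{Var}_j(u_i)$ for $j\ne i$. Differentiating the first form in (6) gives

$$0=\eta'(p)=(1-p)^2\mathrm E_jw_i^2-p^2\mathrm E_iw_i^2=m^2\big[(1-p)^2v_0-p^2v_1\big],$$

so $v_1=r^2v_0$. The definition of $m$ gives $m=m^2[pv_1+(1-p)v_0+p(1-p)]$. Therefore

$$\frac1{\eta(p)}=1+\frac{v_1}{1-p}+\frac{v_0}{p}=1+(1+r)^2v_0.\tag{7}$$

Let $\sigma=1/p_0+1/p_1\le2+2r$ and $h=u_0/p_0-u_1/p_1$. Then

$$\mathrm E[(k_0-k_1)h]=\sigma,\qquad\mathrm E[Z_Ph^2]=\sigma+\sum_jp_j\mathrm{Var}_j(h).$$

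By (4), the covariance of $u_0$ and $u_1$ is $-v_1/d$ under both $\mathrm E_0$ and $\mathrm E_1$. Hence

$$\mathrm{Var}_0(h)=\frac{v_1}{p_0^2}+\frac{v_0}{p_1^2}+\frac{2v_1}{dp_0p_1},$$

and symmetrically for $\mathrm{Var}_1(h)$. For $j\ge2$, the triangle inequality gives $\mathrm{Var}_j(h)\le\sigma^2v_0$. We sum these terms using the identity $p_0/p_1^2+p_1/p_0^2+(1-p_0-p_1)\sigma^2=\sigma(\sigma-3)$:

$$\frac{\mathrm E[Z_Ph^2]}{\sigma}\le1+\Big(1+\frac2d\Big)v_1+(\sigma-3)v_0\le1+(r^2+2+2r-1)v_0=\frac1{\eta(p)}.$$

The last equality is (7). By the Cauchy–Schwarz inequality, $\mathrm E[(k_0-k_1)^2/Z_P]\ge\sigma^2/\mathrm E[Z_Ph^2]\ge\sigma\eta(p)$. ∎

Next, fix $\lambda>0$ and define

$$\Psi(P)\triangleq\Phi(P)-\lambda D(P),\qquad\psi(p)\triangleq\Psi(S_p),\qquad\Gamma(p)\triangleq\mathrm E[k_0\ln z_{p,0}]-\lambda\ln(qp).$$

Direct differentiation shows that $\psi$, $\psi'$ and $\Gamma$ vanish at $1/q$, and that

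$$\psi''=\frac{\eta-\lambda}{p(1-p)},\qquad\Gamma=\psi+(1-p)\psi',\qquad\Gamma'=\frac{\eta-\lambda}{p}.\tag{8}$$

Also $\psi'(p)=\Lambda(\omega(p))$, where $\omega(p)\triangleq dp/(1-p)$ and

$$\Lambda(\omega)\triangleq\mathrm E\Big[(k_0-k_1)\ln\Big(1+\frac{\omega-1}{q}k_0\Big)\Big]-\lambda\ln\omega.\tag{9}$$

Suppose that $\lambda<\eta(\hat p)$. Then $\{p>1/q:\eta(p)>\lambda\}$ is an interval $(a,b)$ containing $\hat p$, and (8) gives two facts.

* Both $\psi'$ and $\Gamma$ strictly decrease on $[1/q,a]$, increase on $[a,b]$, and decrease on $[b,1)$. Moreover $\psi'(p)\to-\infty$ as $p\to1$.
* If $\psi'(b)>0$, then $\{p>1/q:\psi'(p)>0\}$ is an interval $(p^-,p^+)$, with $a\le p^-<b<p^+<1$ and $\psi'(p^\pm)=0$.

Extend $\Psi$ to positive vectors by homogeneity of degree one. Its partial derivatives depend only on the normalized vector $P$. By (5) and Jensen's inequality,

$$\partial_i\Psi(P)=\mathrm E[k_i\ln Z_P]-\lambda\ln(qp_i)\le\Gamma(p_i),\tag{10}$$

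with equality when all entries other than $p_i$ are equal.

If $P$ has full support and is stationary for $\Psi$ on the simplex, then $\partial_i\Psi(P)=\Psi(P)$ for all $i$. Consequently, for every $i$ and every distribution $Q$,

$$\Psi(P)\le\Gamma(p_i),\qquad\Psi(Q)-\Psi(P)=\mathrm E\Big[Z_Q\ln\frac{Z_Q}{Z_P}\Big]-\lambda D(Q\|P).\tag{11}$$

From now on we label the inputs so that $p_0\ge p_1\ge\cdots$. For $t\in(0,1]$, define $c_P(t)\in(0,p_0]$ by $\sum_i\min(p_i,c_P(t))=t$. Put $\pi_P(t)\triangleq c_P(t)/t$. This function is nondecreasing, with values in $[1/q,p_0]$.

**Lemma 3.** *Let $P$ have full support.*

1. *Write $P=\theta\delta_0+(1-\theta)P'$ with $\theta=(qp_0-1)/d$, so that $P'$ has mass $1/q$ at $0$. Then $\Psi(P)\le\psi(p_0)+(1-\theta)\Psi(P')$.*
2. *We have $D(P)=\int_0^1\ln(q\pi_P(t))\,dt$ and $\Psi(P)\le\int_0^1\Gamma(\pi_P(t))\,dt$. Equality holds for $P=S_p$.*

*Proof.* For part 1, compare the paths $(1-\theta)P'+s\delta_0$ and $(1-\theta)U+s\delta_0$, where $0\le s\le\theta$. They have the same normalized mass at $0$. By (10) and its equality case, $\Psi$ increases no faster on the first path than on the second. On the second it goes from $0$ to $\psi(p_0)$.

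For part 2, follow the path $(\min(p_i,c))_i$, where $0<c\le p_0$. When its total mass is $t$, every growing coordinate has normalized value $\pi_P(t)$. Integrate (10), and likewise $\partial_iD=\ln(qp_i)$. For $P=S_p$, (10) is an equality for the growing coordinates along the whole path. ∎

**Lemma 4.** *Let $P$ have full support and be stationary for $\Psi$. Let $Q$ be obtained from $P$ by exchanging $p_0$ and $p_1$. Then, for every $\ell\in[p_2,p_1]$,*

$$\Psi(Q)-\Psi(P)\ge(p_0-p_1)\big[\Lambda(p_0/\ell)-\Lambda(p_1/\ell)\big].$$

*Proof.* Put $t_i=(p_i/\ell-1)/q\ge0$ for $i=0,1$, and

$$T=q\ell(1+t_0k_0)(1+t_1k_1),\qquad T'=q\ell(1+t_0k_1)(1+t_1k_0).$$

Then

$$T-Z_P=T'-Z_Q=\sum_{j\ge2}(\ell-p_j)k_j+q\ell t_0t_1k_0k_1\ge0.$$

The function $u\ln(u/v)-u+v$ does not increase when the same nonnegative number is added to $u$ and $v$. Also, $T$ and $T'$ have the same distribution. Hence

$$\mathrm E\Big[Z_Q\ln\frac{Z_Q}{Z_P}\Big]\ge\mathrm E\Big[T'\ln\frac{T'}T\Big]=\mathrm E[(T-T')\ln T].$$

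Now substitute $T-T'=(p_0-p_1)(k_0-k_1)$ and $D(Q\|P)=(p_0-p_1)\ln(p_0/p_1)$, and use (9) and (11). ∎

We can now solve the Lagrangian form of the problem.

**Lemma 5.** *For every $\lambda>0$, $\max_P\Psi(P)=\max_{1/q\le p\le1}\psi(p)$.*

*Proof.* Suppose that a maximizer $P$ has value $M>\max\psi\ge0$. It has full support. Otherwise, mixing it with $U$ with weight $\epsilon$ would change $\Phi$ by $O(\epsilon)$ and lower $D$ by order $\epsilon\ln(1/\epsilon)$. So (11) holds, as does the second order condition

$$\mathrm E\frac{(\sum_i\xi_ik_i)^2}{Z_P}\le\lambda\sum_i\frac{\xi_i^2}{p_i}\qquad\text{whenever }\sum_i\xi_i=0.\tag{12}$$

Since $M>0$, we have $p_0>1/q$. Lemma 3 gives $M\le\psi(p_0)+(1-\theta)\Psi(P')$. Since $\psi(p_0)<M$ and $\Psi(P')\le M$, it follows that $\Psi(P')>0$ and $\psi(p_0)\ge\theta M>0$. In particular $a$, $b$ and $p^\pm$ are defined. Write $\omega^\pm=\omega(p^\pm)$.

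*Step 1: $p_0/p_1<\omega^+$.* If $p_0\ge p^+$, then $M\le\Gamma(p_0)\le\Gamma(p^+)=\psi(p^+)$, which is false. Since $p_1\ge(1-p_0)/d$, we get $p_0/p_1\le\omega(p_0)<\omega^+$.

*Step 2: $p_1\le1/q$.* Suppose not. From $\Gamma(p_1)\ge M>0$ we get $p_1>a$. Take $\xi=\delta_1-P$ in (12). By (5) and Jensen's inequality,

$$\lambda\frac{1-p_1}{p_1}\ge\mathrm E\frac{k_1^2}{Z_P}-1\ge\mathrm E\frac{k_1^2}{z_{p_1,1}}-1=\eta(p_1)\frac{1-p_1}{p_1}.$$

Hence $p_1\ge b>\hat p$. Lemma 2 and (12) with $\xi=\delta_0-\delta_1$ now give $\eta(\hat p)\le\lambda$, a contradiction.

*Step 3: $p_0/p_2>\omega^-$.* By (8), $\Gamma\le0$ on $[1/q,p^-]$. Since $\Psi(P')>0$, part 2 of Lemma 3 shows that the largest entry of $P'$, namely $p_1/(1-\theta)$, exceeds $p^-$. It therefore suffices to prove $\omega(p_1/(1-\theta))\le p_0/p_2$, that is,

$$dp_1p_2\le p_0\Big(\frac{q(1-p_0)}{d}-p_1\Big).$$

The right side is concave in $p_0$, and $1/q\le p_0\le1-p_1-p_2$. We check the two endpoints, using $p_2\le p_1\le1/q$. At the first, the right side is $(1-p_1)/q\ge d/q^2\ge dp_1p_2$. At the second, it is

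$$\frac{(1-p_1-p_2)(p_1+qp_2)}{d}\ge\frac{(q-2)(q+1)}{qd}\,p_2\ge\frac dq\,p_2\ge dp_1p_2,$$

because $(q-2)(q+1)\ge d^2$ for $q\ge3$.

*Step 4: an exchange improves $P$.* Recall that $\Lambda\le0$ on $[1,\omega^-]$ and $\Lambda>0$ on $(\omega^-,\omega^+)$. By Step 2, $p_0>p_1$.

If $p_0/p_1>\omega^-$, take $\ell=p_1$ and use Step 1. Otherwise, Step 3 allows us to take $\ell\in(p_2,p_1)$ with $p_0/\ell$ slightly above $\omega^-$, and then $1\le p_1/\ell<\omega^-$. In both cases $\Lambda(p_0/\ell)>0\ge\Lambda(p_1/\ell)$. Lemma 4 gives $\Psi(Q)>M$, a contradiction. ∎

Lemma 5 determines only a concave envelope. The remaining argument recovers the function itself.

*Proof of Theorem 1.* Define $F$ on $[0,\ln q]$ by $F(D(S_p))=\Phi(S_p)$. It is continuous, and it has a positive derivative in the interior.

Suppose that $\Phi(P)-F(D(P))$ has a positive maximum, attained at $P$. Then $D(P)=D(S)$ for some $S=S_{p^*}$ with $1/q<p^*<1$. As in Lemma 5, $P$ has full support. Take $\lambda=F'(D(P))$. Then $P$ is stationary for $\Psi$, and $\psi'(p^*)=0$. By (8) and (11),

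$$\Gamma(p_0)\ge\Psi(P)>\psi(p^*)=\Gamma(p^*).\tag{13}$$

Also $p_0\le p^*$, because $H(P)\le H(S_{p_0})$.

Since $\psi'$ vanishes at both $1/q$ and $p^*$, the interval $(a,b)$ is defined and $p^*>a$. If $p^*>b$, then $\psi'(b)>0$ and $p^*=p^+$. In that case

$$\Gamma(p^+)=\psi(p^+)>\psi(p^-)=\Gamma(p^-)\ge\Gamma(a).\tag{14}$$

Hence, whether or not $p^*>b$, we have $\Gamma\ge\Gamma(a)$ on $[a,p^*]$.

*Case 1: $p_0>a$.* Since $\Gamma$ increases on $[a,b]$, (13) forces $p^*>b$, so $p^*=p^+$. By Lemma 5, $\max\Psi=\max(0,\psi(p^+))$, and by (13) this maximum must be $0$. Part 1 of Lemma 3 then gives $\psi(p_0)\ge\Psi(P)>\psi(p^+)$. Since $\psi$ increases on $[p^-,p^+]$, we get $a<p_0<p^-$. By (14), $\Gamma(p_0)\le\Gamma(p^-)<\Gamma(p^+)$. This contradicts (13).

*Case 2: $p_0\le a$.* We use the single crossing argument of Karlin and Novikoff [19]. Let $\tilde\Gamma(p)=\Gamma(\min(p,a))$. By (8) it is a convex function of $\ln p$, and $\tilde\Gamma\le\Gamma$ on $[1/q,p^*]$.

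We have $c_S(t)=\max(t/q,\,t-1+p^*)$ and $c_P(t)\ge t/q$. So $\pi_S(t)>\pi_P(t)$ exactly when $t-c_P(t)>1-p^*$. The function $t-c_P(t)$ is nondecreasing. Thus $\ln(\pi_S/\pi_P)$ is nonpositive up to some point and positive afterwards. By Lemma 3, its integral is $D(S)-D(P)=0$.

Let $s(t)$ be the slope of $\tilde\Gamma$ with respect to $\ln p$ at $\pi_P(t)$. It is bounded and nondecreasing. By convexity,

$$\int_0^1\big[\tilde\Gamma(\pi_S)-\tilde\Gamma(\pi_P)\big]dt\ge\int_0^1s(t)\ln\frac{\pi_S}{\pi_P}\,dt\ge0.$$

The last inequality follows by subtracting from $s$ its value at the sign change. Since $\pi_P\le a$, Lemma 3 now gives

$$\Psi(P)\le\int_0^1\tilde\Gamma(\pi_P)\,dt\le\int_0^1\Gamma(\pi_S)\,dt=\psi(p^*).$$

This contradicts (13) as well. ∎

### B. Sums and linear maps over a finite field

**Theorem 2.** *Let $q$ be a prime power and let $\gamma$ be uniform on $\mathbb F_q\setminus\{0\}$.*

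1. *Let $X,Y$ take values in $\mathbb F_q$, with $X,Y,\gamma$ independent. If $H(X)=(1-x)\ln q$ and $H(Y)=(1-y)\ln q$, then*
$$H(X+\gamma Y\mid\gamma)\ge\big(1-g_q(x,y)\big)\ln q.$$
*Equality holds for QSC noises.*

2. *For $G_1,G_2\in(0,1]$, the maximum of $I(W_a\boxtimes W_b)$ over all channels with $I(W_a)=G_1$ and $I(W_b)=G_2$ is*
$$g_q^*(G_1,G_2)\triangleq\max_{x\in[G_1,1],\ y\in[G_2,1]}\frac{G_1G_2}{xy}\,g_q(x,y).$$
*It is attained when each channel is a suitable QSC followed by an erasure channel.*

*Proof.* The mutual information in Example 1 is $H(X+\gamma Y\mid\gamma)-H(Y)$. By Theorem 1, replacing $X$ by QSC noise of the same entropy cannot increase $H(X+\gamma Y\mid\gamma)$. This entropy equals $H(Y+\gamma^{-1}X\mid\gamma)$, so we may then replace $Y$ in the same way. This proves part 1.

For part 2, let $A$ and $B$ be the values of $D(\cdot)/\ln q$ at the posterior distributions of $X_1$ given $Y_1$ and of $X_2$ given $Y_2$. They are independent, with means $G_1$ and $G_2$. By (1) and part 1,

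$$I(W_a\boxtimes W_b)\le\mathrm E\,g_q(A,B).\tag{15}$$

Consider $F(x)=\mathrm E\,g_q(x,B)$. Up to normalization by $\ln q$, this is the function $F$ of the previous proof for a QSC whose random capacity $B$ is revealed to the receiver. For this channel, (6) and the formula for $\psi''$ remain valid for $p<1$, and $\eta$ is concave. So for every $\lambda>0$ the set $\{p>1/q:\psi'(p)>0\}$ is an interval or is empty. The same then holds for $\{x:F'(x)>\lambda\}$.

Hence $F$ is first convex and then concave, where either part may be absent. Since $F(0)=0$, its least concave majorant consists of a chord from the origin followed by $F$ itself. That majorant is $G\mapsto\max_{x\ge G}GF(x)/x$. Therefore

$$\mathrm E\,g_q(A,B)\le\frac{G_1}{x}\,\mathrm E\,g_q(x,B)\qquad\text{for some }x\ge G_1.$$

Repeating the argument in the second variable gives the bound $g_q^*$. For equality, take QSCs with the maximizing capacities $x,y$, and erase their outputs with probabilities $1-G_1/x$ and $1-G_2/y$. ∎

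An envelope of this form was proposed in [8] for the plain ternary sum, on the basis of numerical plots.

Theorem 1 also gives an exact Shannon entropy version of the leftover hash lemma for linear maps.

**Corollary 1.** *Let $L$ be a uniformly random surjective linear map from a vector space with $q$ elements onto one with $q'\ge2$ elements. Let $X$ be independent of $L$, with $H(X)=(1-C_q(\theta))\ln q$. Then*

$$H(LX\mid L)\ge(1-C_{q'}(\theta))\ln q',$$

*and the bound is attained for every $\theta\in[0,1]$.*

*Proof.* The mutual information in Example 2 is $H(LX\mid L)$. Every surjective $L$ maps $\theta\delta_0+(1-\theta)U$ to the distribution of the same form, with the same $\theta$, on its image. ∎

We next compare different fields.

**Lemma 6.** *For every $q\ge2$ and all $x,y\in[0,1]$, $g_q(x,y)\le g_2(x,y)$.*

The proof is in Appendix B.

**Theorem 3.** *For any channels over any finite field, with a random multiplier,*

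$$I(W_a\boxtimes W_b)\le g_2\big(I(W_a),I(W_b)\big).\tag{16}$$

*Furthermore, writing $I=I(W)$,*

$$I(W^+)-I=I-I(W^-)\ge\Big(1-2\sqrt{\log_q6}\Big)I(1-I).\tag{17}$$

*Proof.* Inequality (16) follows from (15), Lemma 6 and the concavity of $g_2$ in each argument.

For (17), let $X,Y$ be independent QSC noises with capacities $x,y$. Put $\epsilon_1=P(X\ne0)$ and $\epsilon_2=P(Y\ne0)$. Since $C_q(\theta)\le\theta$, we have $\epsilon_1\le1-x$ and $\epsilon_2\le1-y$.

Let $J$ record which of $X,Y$ are nonzero. Given $J$ and $X+Y$, the pair $(X,Y)$ is determined unless both are nonzero. Hence

$$H(X,Y\mid X+Y)\le H(J\mid X+Y)+\epsilon_1\epsilon_2\ln q.$$

The event $X+Y\ne0$ contributes at most $(\epsilon_1+\epsilon_2)\ln3$ to $H(J\mid X+Y)$. On the event $X+Y=0$, $J$ has two possible values, with joint probabilities at most $1$ and $\epsilon_1\epsilon_2$. The binary entropy of $p$ is at most $2\sqrt{p(1-p)}\ln2$. So this event contributes at most $2\sqrt{\epsilon_1\epsilon_2}\ln2\le(\epsilon_1+\epsilon_2)\ln2$.

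Since $H(X+Y)=H(X)+H(Y)-H(X,Y\mid X+Y)$, we obtain

$$g_q(x,y)\le xy+(2-x-y)\log_q6.$$

By (15), $I-I(W^-)\ge(1-I)(I-2\log_q6)$. This proves (17) when $I\ge\sqrt{\log_q6}$.

The power series of $C_2$ gives $\tau^2/(2\ln2)\le C_2(\tau)\le\tau^2$, and so $g_2(I,I)\le2I^2$. By (16), $I-I(W^-)\ge I\max(0,1-2I)$. This proves (17) for smaller $I$. ∎

Thus, as the field grows, the guaranteed polarization step approaches $I(1-I)$, which is the step of the erasure channel.

### C. Scaling of the blocklength

Let $W_n$ be a uniformly chosen synthetic channel at level $n$. Put $I_n=I(W_n)$ and $H_n=1-I_n$. As in [3], [4], we track a concave function $f_s(x)=(x(1-x))^s$, where $0<s\le1$. Define

$$L(c,s)\triangleq\max_{0\le x\le1}\frac{\big[(1+c(1-x))(1-cx)\big]^s+\big[(1-c(1-x))(1+cx)\big]^s}{2}.$$

Suppose that every polarization step is at least $cI(1-I)$, where $c\in[0,1]$. By concavity, $f_s(x+\epsilon)+f_s(x-\epsilon)$ is nonincreasing in $\epsilon\ge0$. Hence

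$$\mathrm Ef_s(I_n)\le L(c,s)^n.\tag{18}$$

**Lemma 7.** $L(c,\tfrac12)\le\sqrt{1-c^2/4}$ *and* $L(1,\tfrac23)\le\tfrac56$.

The proof is in Appendix C. The usual bounds on the error probability in terms of the normalized entropy lose a factor that grows with $q$. One plus transformation removes this factor.

**Lemma 8.** *For every channel over a finite field, $e(W^+)\le16\,(1-I(W))$.*

*Proof.* Let $h=1-I(W)$. For $i=1,2$, let $\mathcal L_i$ be the set of inputs whose posterior probability $v_x$ given $Y_i$ is at least $q^{-1/3}$. Markov's inequality gives $P(X_i\notin\mathcal L_i)\le3h$. Also,

$$\mathrm E|\mathcal L_i\setminus\{X_i\}|=\mathrm E\sum_{x\in\mathcal L_i}(1-v_x)\le q^{1/3}\,\mathrm E\sum_xv_x\ln\frac1{v_x}=q^{1/3}h\ln q.$$

The decoder searches $\mathcal L_1\times\mathcal L_2$ for a pair with $x_1-\gamma x_2=V_1$. A wrong pair can qualify only if both of its coordinates are wrong, and then it qualifies with probability $1/d$. So

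$$e(W^+)\le6h+\frac{q^{2/3}\ln^2q}{q-1}\,h^2.$$

The coefficient of $h^2$ is at most $2q^{-1/3}\ln^2q\le72\exp(-2)<10$. ∎

**Theorem 4.** *For every $P_e^0\in(0,1)$ there is a constant $\beta$, depending only on $P_e^0$, with the following property. Let $W$ be a discrete memoryless channel whose input alphabet is a finite field $\mathbb F_q$. Let $R<I(W)$, and let $N$ be a power of two with*

$$N\ge\frac{\beta}{(I(W)-R)^{9.2}}.$$

*Then some polar code with multipliers has length $N$, rate at least $R$, and average block error probability at most $P_e^0$ under successive cancellation. There is an absolute constant $q_0$ such that, for $q\ge q_0$, the degree $9.2$ can be replaced by $3.81$.*

*Proof.* By (3), (16), (18) and Lemma 7, for every $q$ we have

$$\mathrm E[I_n(1-I_n)]\le2^{-\rho n}\tag{19}$$

with $\rho=\frac12\log_2\frac{64}{55}>\frac1{9.2}$. The function $L(c,\frac23)$ is continuous in $c$. So by (17), for all large $q$, (19) also holds with a fixed $\rho$ strictly between $\frac1{3.81}$ and $\log_2\frac65$. In both cases $2^{-\rho}>\frac56$.

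We pass from (19) to error probabilities through a small fractional moment, in the spirit of [5]. Fix $\alpha\in(0,\rho)$. Since $2^\alpha<\frac65$, there is $\kappa>0$ with $2^\alpha+\kappa^\alpha\le\frac43$.

Let $h_2$ be the binary entropy in bits. If $H_n=h_2(p)$ with $p\le\frac12$, then by (16) a plus step gives

$$H_{n+1}\le2h_2(p)-h_2(2p(1-p)),$$

which is $o(h_2(p))$ as $p\to0$. So there is $\delta\in(0,\frac12)$, depending only on $\alpha$, such that a plus step gives $H_{n+1}\le\kappa H_n$ whenever $H_n\le\delta$. Define

$$a_n=\mathrm E\big[H_n^\alpha\,\mathbf 1\{H_n\le\delta\}\big],\qquad b_n=\mathrm E\big[e(W_n)^\alpha\,\mathbf 1\{H_n\le\delta\}\big].$$

A minus step gives $H_n\le H_{n+1}\le2H_n$ and $e(W_{n+1})\le2e(W_n)$. A plus step gives $H_{n+1}\ge2H_n-1$ and, by Lemma 8, $e(W_{n+1})\le16H_n$.

The process can therefore enter $[0,\delta]$ only from $(\delta,\frac34]$. By (19), $H_n$ lies in the latter interval with probability at most $(4/\delta)2^{-\rho n}$. Hence

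$$a_{n+1}\le\tfrac23a_n+\tfrac4\delta2^{-\rho n},\qquad b_{n+1}\le\tfrac23b_n+16^\alpha a_n+\tfrac4\delta2^{-\rho n}.$$

Since $\frac23<2^{-\rho}$, we get $b_n\le C2^{-\rho n}$, where $C$ depends only on $\alpha$.

Next, $I_n$ is a martingale, and $I_n\le I_n(1-I_n)/\delta$ when $H_n>\delta$. So $P(H_n\le\delta)\ge I(W)-2^{-\rho n}/\delta$. With $N=2^n$, Markov's inequality gives

$$P\Big(e(W_n)\le\frac{P_e^0}N\Big)\ge I(W)-\frac{N^{-\rho}}\delta-C\Big(\frac N{P_e^0}\Big)^\alpha N^{-\rho}.$$

Use the channels in this event as information channels. By Section II-A, some choice of multipliers and frozen symbols has error probability at most $P_e^0$. The gap to $I(W)$ is $O(N^{-(\rho-\alpha)})$, with a constant independent of $q$ and $W$. It remains to choose $\alpha$ so that $1/(\rho-\alpha)$ equals $9.2$ or $3.81$, respectively. ∎

The sharper numerical value $0.799$, reported in [3] for the constant in (3), replaces $9.2$ by $8$ in the same proof. On the $q$-ary erasure channel the multipliers have no effect, and the erasure probabilities evolve as in the binary case. The scaling exponent there is numerically about $3.63$ [4], so $3.81$ is close to the best degree that can hold for all channels.

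## IV. Future Research

We have determined the extremal channels for a parity check with a random multiplier, and obtained a scaling law that does not depend on the field. It is natural to ask whether the worst-case degree converges to that of the erasure channel as $q\to\infty$. The multipliers in Theorem 4 are obtained by averaging, and an explicit choice would be useful. Finally, the minimal entropy of the plain ternary sum, computed numerically in [8], is not determined by our results.

## Appendix: Supplementary Material

### A. Proof of Lemma 1

Let $s=\sqrt d$. By concavity it suffices to show that $\eta'(1/(1+s))\ge0$. Write the fixed list as $qw_0,\dots,qw_{q-1}$, where $\sum_lw_l=1$ and $w_0$ is the largest entry. By (6),

$$\eta'(p)=\mathrm E\big[k_0\bar k_0(k_0-\bar k_0)/z_{p,0}^2\big].$$

At $p=1/(1+s)$ this is a positive multiple of

$$\Sigma=\sum_l\varphi(w_l)(qw_l-1),\qquad\varphi(w)=\frac{w(1-w)}{(1-w+sw)^2}.$$

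Subtracting a constant from $\varphi$ does not change $\Sigma$.

We have $\varphi'(w)=(1-(1+s)w)/(1-w+sw)^3$. So $\varphi$ is increasing and concave on $[0,1/(1+s)]$, which contains $[0,1/q]$, and it is decreasing afterwards. In terms of the odds $o=w/(1-w)$, we have $\varphi=o/(1+so)^2$. This is invariant under $o\mapsto1/(do)$. In particular, $\varphi(1/q)=\varphi(1/2)$.

If $w_0\le\frac12$, every term $(\varphi(w_l)-\varphi(1/q))(qw_l-1)$ is nonnegative, so $\Sigma\ge0$.

If $w_0>\frac12$, write

$$\Sigma=-\sum_{l\ne0}\chi(w_l),\qquad\chi(w)=(\varphi(w)-\varphi(w_0))(1-qw).$$

On $[1/q,1/2]$ we have $\chi\le0=\chi(1/q)$. On $[0,1/q]$, $\chi$ is concave, since $\chi''=(1-qw)\varphi''-2q\varphi'\le0$. Let $\tilde w$ be the average of $\min(w_l,1/q)$ over $l\ne0$. By Jensen's inequality, $\Sigma\ge-d\chi(\tilde w)$.

Since $\tilde w\le(1-w_0)/d$, the odds of $\tilde w$ are at most

$$\frac{1-w_0}{d-1+w_0}\le\frac{1-w_0}{dw_0}\le\frac1d.$$

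Monotonicity and the invariance above give $\varphi(\tilde w)\le\varphi(w_0)$. Hence $\chi(\tilde w)\le0$ and $\Sigma\ge0$. ∎

### B. Proof of Lemma 6

Let $q>2$. By (2), $C_q''/C_2''$ is a positive multiple of $(1+\theta)/(1+d\theta)$, which is strictly decreasing. The difference $C_q-C_2$ vanishes at $0$ and $1$ and has zero slope at $0$. So it is first convex and then concave, and it is positive on $(0,1)$.

We can therefore define $\alpha(\theta)\in(0,1)$ by $C_q(\theta)=C_2(\theta^{\alpha(\theta)})$. It suffices to show that $\alpha$ is nonincreasing, because then

$$C_q(\theta\theta')=C_2\big((\theta\theta')^{\alpha(\theta\theta')}\big)\le C_2\big(\theta^{\alpha(\theta)}\,\theta'^{\,\alpha(\theta')}\big).$$

Suppose that $\theta_1<\theta_2$ and $\alpha(\theta_1)<b/2<\alpha(\theta_2)$, where $b\in(0,2)$. Let $f(\theta)=C_q(\theta)-C_2(\theta^{b/2})$. This function vanishes at $0$ and $1$. It is negative near $0$, positive at $\theta_1$ and negative at $\theta_2$. By the mean value theorem, $f''$ takes the signs $+,-,+$ in this order. We show that this is impossible.

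Put $\theta=e^{-t}$. We use (2), the formula $C_2'(\tau)=\operatorname{artanh}\tau/\ln2$, and the expansion

$$\frac{(1-\tau^2)\operatorname{artanh}\tau}{\tau}=1-\sum_{j\ge1}\frac{2\tau^{2j}}{4j^2-1}.$$

They give

$$\theta^2f''(\theta)=\frac{d}{(e^t+d)(e^t-1)\ln q}-\frac{b\,B(t)}{2(e^{bt}-1)\ln2},$$

where

$$B(t)=b-1+(2-b)A(t),\qquad A(t)=\sum_{j\ge1}\frac{e^{-jbt}}{4j^2-1}\in\big(0,\tfrac12\big).$$

So $f''>0$ exactly when

$$\Omega(t)\triangleq B(t)\,\frac{(e^t+d)(e^t-1)}{e^{bt}-1}$$

is below a certain positive constant. It suffices to show that every such sublevel set of $\Omega$ is an interval.

Put $y_b=b/(1-e^{-bt})$, $\nu=y_b-y_1$ and $\sigma_d=e^t/(e^t+d)$. From here on, primes denote derivatives in $t$. Wherever $B>0$,

$$(\ln\Omega)'=\frac{B'}B+\sigma_d-\nu.$$

*Case $b\le1$.* The function $B$ is decreasing, so it is positive on an initial interval. We have $B=bA-(1-b)(1-2A)\le bA$ and $-B'\ge(2-b)bA$. Thus $B'/B\le-(2-b)$ on that interval. Since $y_b-b=b/(e^{bt}-1)$ decreases in $b$, we also have $-\nu\le1-b$. Hence $(\ln\Omega)'<0$ wherever $\Omega$ is positive, as required.

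*Case $1<b<2$.* Now $B$ is positive, decreasing and strictly log-convex, and $\nu>0$. We claim that

$$\nu'\le\sigma_1(1-\sigma_1)\qquad\text{and}\qquad\nu'\le\nu(1-\nu).\tag{20}$$

For the first inequality, $y_b'=-\big(b/(2\sinh(bt/2))\big)^2$ increases in $b$, and $y_2-y_1=\sigma_1$. So $\nu'\le\sigma_1'=\sigma_1(1-\sigma_1)$.

For the second, the identity $y_b'=y_b(b-y_b)$ gives

$$\nu(1-\nu)-\nu'=y_b\Big[2y_1\Big(1-\frac{y_1}{y_b}\Big)-(b-1)\Big].$$

The bracket is concave in $b$, because $1/y_b=\int_0^te^{-bu}\,du$ is convex in $b$. It vanishes at $b=1$, and also at $b=2$, where $\nu=\sigma_1$. So it is nonnegative, which proves (20).

At a zero of $(\ln\Omega)'$ we have $\nu<\sigma_d\le\sigma_1$. By (20) and the concavity of $x(1-x)$,

$$\nu'\le\sigma_d(1-\sigma_d)=\sigma_d'.$$

Hence $(\ln\Omega)''\ge(\ln B)''>0$ at that point. Every stationary point of $\Omega$ is thus a strict local minimum, so its sublevel sets are intervals. ∎

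### C. Proof of Lemma 7

For $s=\frac12$, the Cauchy–Schwarz inequality gives

$$\sqrt{(1+c(1-x))(1-cx)}+\sqrt{(1+cx)(1-c(1-x))}\le\sqrt{(2+c)(2-c)}.$$

For $c=1$ and $s=\frac23$, put $A=(2-x)(1-x)$, $B=x(1+x)$ and $u=x(1-x)\in[0,\frac14]$. Then

$$w\triangleq AB=u(2+u),\qquad A^2+B^2=4-12u+2u^2.$$

The sum $T=A^{2/3}+B^{2/3}$ is the unique positive root of $T^3=A^2+B^2+3w^{2/3}T$. So $T\le\frac53$ is equivalent to

$$5w^{2/3}\le\tfrac{17}{27}+12u-2u^2.$$

By the arithmetic–geometric mean inequality, $3w^{2/3}\le2w/t+t^2$ for every $t>0$. Take $t=\frac35$ for $u\le\frac17$ and $t=\frac34$ for $u\ge\frac17$. It remains to check that

$$\tfrac{68}9u^2-\tfrac89u-\tfrac4{135}\le0\ \text{ on }\big[0,\tfrac17\big],\qquad\tfrac{58}9u^2-\tfrac{28}9u+\tfrac{133}{432}\le0\ \text{ on }\big[\tfrac17,\tfrac14\big].$$

Both quadratics are convex and are negative at the endpoints of their intervals. ∎
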